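# Short proofs for non-parametric classification via expand-and-sparsify representation

Claude

*Autonomous unpublished manuscript*

## Abstract

An *expand-and-sparsify* (EaS) classifier projects a point of $\mathcal S^{d-1}$ onto $m$ random directions, keeps about $k$ of them, and averages the label frequencies stored at those directions. Sinha [2024] showed that the winners-take-all version is universally consistent and attains the minimax rate, and that a thresholded version adapts to the dimension of a data manifold. We give short proofs of all three theorems. For the first version, we bound the approximation error by the average distance from a data point to its $k$-th nearest direction, and control that average by one moment computation. This removes Stone's theorem, VC theory and a partition into $\binom mk$ cells from the analysis. It also removes the requirement that $k$ be of order at least $d\log m$. For the second version, an explicit cylinder of activated directions replaces a mass estimate for curved tubes.

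## 1 Introduction

A local averaging classifier estimates $\eta(x)=\Pr(y=1\mid x)$ from the labels observed in neighborhoods of $x$. To analyze one, we must show that the neighborhoods hold enough data and that $\eta$ varies little across them. In an EaS classifier the neighborhoods are the *response regions* $C_1,\dots,C_m$, where $C_j$ consists of the inputs that activate the random direction $\theta_j$.

The central result of Sinha [2024], henceforth [S], is its Theorem 3.12. Suppose that $\eta$ is Hölder continuous with parameters $(L,\beta)$, that $d\ge3$, and that $k\ge c_0(d\log m+\log(1/\delta))$ for an absolute constant $c_0$. Then, with probability at least $1-\delta$ over the directions, the winners-take-all classifier $g$ trained on $n$ examples satisfies

$$\Pr(g(x)\ne y)-L^*\le 2\left(\sqrt{\frac m{kn}}+8L\left(\frac{2k}m\right)^{\frac{\beta}{d-1}}\right),\tag{1}$$

where $L^*$ is the Bayes risk. The proof in [S] deals with overlapping regions by refining them into $\binom mk$ disjoint cells. It bounds all their diameters at once by uniform convergence over balls.

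Neither step is needed. Each region contributes at most $1/n$ to the integrated squared estimation error, however it overlaps the others. The risk is also an integral over $x$, so it is enough that points are close *on average* to the directions they activate.

Since [S] also presents its Theorems 3.3 and 4.2 as main results, we prove all three.

- We prove (1), with the same constants, whenever $k\ge\ln(1/\delta)$, and we give a version valid for every $k$ (Theorem 3.5). The whole proof is Appendices A.1–A.4.
- We prove universal consistency with the condition $m^k/n\to0$ of [S] relaxed to $m/(kn)\to0$ (Theorem 3.1).
- We prove the manifold rate for the thresholded classifier from the same estimation lemma, allowing the manifold to have a boundary (Theorem 4.1).

Section 2 reviews earlier work. Sections 3 and 4 treat the two algorithms, and Section 5 discusses limitations. Full proofs appear in the appendices, grouped by section.

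## 2 Related work

The classical theory of local averaging is presented by Devroye et al. [1996] and Györfi et al. [2002]. Our variance computation for a single region is the standard one for histograms [Györfi et al., 2002, Chapter 4], on which [S] also draws.

Dasgupta and Tosh [2020] introduced the approximation theory of EaS representations. They work in the supremum norm, where diameters are the natural quantity, and [S] builds on their bounds. Later work studies density and mode estimation [Sinha and Tosh, 2026] and learned projections [Asghari et al., 2026]. We know of no proof of the three classification theorems other than that of [S].

The argument closest to ours is the consistency proof of Györfi and Weiss [2021] for the Proto-NN rule, which averages labels over random Voronoi cells. They approximate $\eta$ by a Lipschitz function and compare two points of a cell through its center. Both devices are borrowed here, and Lemma 3.3 extends their computation from $k=1$ to overlapping regions. Representing nearest neighbor distances by uniform order statistics is also standard [Biau and Devroye, 2015]. Györfi, Kroll and Walk [2026] use it to obtain rates in expectation for Proto-NN.

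Our analysis departs from [S] in three ways. First, one lemma about arbitrary sets replaces its two separate calculations of the estimation error (Lemmas E.1–E.3 and F.4–F.8 there). Second, for winners-take-all we obtain high probability by applying Markov's inequality to a power of an integral, with no union bound. Third, on a manifold we need neither relative VC bounds nor the tube estimate of Dasgupta and Tosh [2020, Lemma 14]. We do keep the plan of their Lemmas 6 and 7, as adapted in [S]: directions near the manifold have small regions, and a net argument shows that these regions cover it.

## 3 Algorithm 1

Let $x\sim\mu$ take values in $\mathcal X\subset\mathcal S^{d-1}$, let $y\in\{0,1\}$, and let $D_n=\{(x_i,y_i)\}_{i=1}^n$ consist of independent copies of $(x,y)$. Throughout, $1\le k<m$, $0<\delta<1$, balls $B(x,r)$ are closed and Euclidean, and ties are broken by index. We write $\|\cdot\|_1$ for the $L_1(\mu)$ norm and $f(C)=\mu(C)^{-1}\int_Cf\,d\mu$. Regions of mass zero affect no integral and are ignored.

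A function $f$ is *$(L,\beta)$ smooth* if $|f(x)-f(x')|\le L\|x-x'\|^\beta$ on $\mathcal X$. As usual $0<\beta\le1$. The constants 8 and 4 in the rates of [S] presuppose this range, since they arise there as $8^\beta$ and $4^\beta$.

**Algorithm 1** [S]. Draw the rows $\theta_1,\dots,\theta_m$ of $\Theta$ independently and uniformly from $\mathcal S^{d-1}$. Put $x$ in $C_j$ if $\theta_j\cdot x$ is among the $k$ largest entries of $\Theta x$, that is, if $\theta_j$ is among the $k$ rows nearest to $x$. With $0/0=0$, set

$$\hat\eta_j=\frac{\sum_iy_i\,\mathbb I[x_i\in C_j]}{\sum_i\mathbb I[x_i\in C_j]},\qquad \hat\eta(x)=\frac1k\sum_{j:\,x\in C_j}\hat\eta_j,\qquad g(x)=\mathbb I[\hat\eta(x)\ge\tfrac12].\tag{2}$$

### 3.1 Consistency of Algorithm 1

**Theorem 3.1.** *Let $k$ and $m$ depend on $n$ so that $k/m\to0$ and $m/(kn)\to0$. Then $\Pr(g(x)\ne y)\to L^*$ for every distribution of $(x,y)$, where the probability is over $\Theta$, $D_n$ and $(x,y)$.*

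The hypotheses of Theorem 3.3 of [S] include $k/m\to0$ and $m^k/n\to0$, so that theorem follows. Our proof uses Lemmas 3.2 and 3.3 below.

### 3.2 Convergence rate of Algorithm 1

As in [S], we compare $\hat\eta$ with the function $\bar\eta$ obtained by replacing each $\hat\eta_j$ by $\eta(C_j)$. The difference $\hat\eta-\bar\eta$ is the estimation error, and $\bar\eta-\eta$ is the approximation error. From here to the end of Section 3, $\Pr(g(x)\ne y)$ is taken over $D_n$ and $(x,y)$, with $\Theta$ fixed.

### 3.3 Bounding the estimation error

The first lemma uses no geometry and serves both algorithms. For Algorithm 1, take $t=k$ and $G=\mathcal X$.

**Lemma 3.2.** *Fix measurable sets $C_1,\dots,C_m,G\subset\mathcal X$. For each $x\in G$ fix, measurably in $x$, a set $A(x)\subset\{j:x\in C_j\}$ of size $t$. Suppose that on $G$*

$$\hat\eta(x)=\frac1t\sum_{j\in A(x)}\hat\eta_j,\qquad\bar\eta(x)=\frac1t\sum_{j\in A(x)}\eta(C_j).$$

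*Then $g=\mathbb I[\hat\eta\ge\frac12]$ satisfies*

$$\Pr(g(x)\ne y)-L^*\le2\left(\sqrt{\frac m{tn}}+\int_G|\bar\eta-\eta|\,d\mu\right)+\mu(G^c).$$

### 3.4 Bounding the approximation error

Let $r_k(x)$ be the distance from $x$ to its $k$-th nearest row. For $f\in L_1(\mu)$, put $\bar f(x)=\frac1k\sum_{j:\,x\in C_j}f(C_j)$.

**Lemma 3.3.** *For every $\Theta$ we have $\|\bar f\|_1\le\|f\|_1$. If $f$ is $(L,\beta)$ smooth, then $\|\bar f-f\|_1\le2L\int r_k^\beta\,d\mu$.*

The last integral can be controlled from the law of $r_k(x)$ at a single point $x$.

**Lemma 3.4.** *If $d\ge3$, then with probability at least $1-\delta$ over $\Theta$,*

$$\int(r_k/2)^{d-1}\,d\mu\le e\,\frac{k+\ln(1/\delta)}m.$$

The three lemmas yield the main theorem.

**Theorem 3.5.** *Let $d\ge3$ and let $\eta$ be $(L,\beta)$ smooth. With probability at least $1-\delta$ over $\Theta$,*

$$\Pr(g(x)\ne y)-L^*\le2\left(\sqrt{\frac m{kn}}+8L\left(\frac{k+\ln(1/\delta)}m\right)^{\frac\beta{d-1}}\right).$$

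*In particular, (1) holds whenever $k\ge\ln(1/\delta)$.*

**Corollary 3.6.** *For fixed $\delta$ and any $k\ge1$, the choice $m=\lceil kn^{(d-1)/(2\beta+d-1)}\rceil$ makes this bound $O(n^{-\beta/(2\beta+d-1)})$.*

*Remark 3.7.* This is the minimax rate in dimension $d-1$ [Audibert and Tsybakov, 2007]. The same choice of $m$ satisfies the hypotheses of Theorem 3.1, so one parameter setting is both rate-optimal and universally consistent.

## 4 Algorithm 2

**Algorithm 2** [S]. Draw the rows independently from $\nu=N(0,\sigma^2I_d)$. Let $\mu'$ be the empirical distribution of the inputs in a second, independent sample $D_n'$ of size $n$. Define

$$\tau_n(\theta)=\sup\{\tau:\mu'\{w:\theta\cdot w\ge\tau\}\ge k/m\},\qquad C(\theta)=\{x\in\mathcal X:\theta\cdot x\ge\tau_n(\theta)\}.$$

Put $C_j=C(\theta_j)$ and compute $\hat\eta_j$ from $D_n$ as in (2). Among the rows with $x\in C_j$, let $A_t(x)$ index the $t$ nearest to $x$, or all of them if there are fewer than $t$. Set $\hat\eta(x)=\frac1t\sum_{j\in A_t(x)}\hat\eta_j$ and $g=\mathbb I[\hat\eta\ge\frac12]$.

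We use the following part of the manifold assumption of [S].

- **(M1)** $\mathcal X=M$ is a compact smooth submanifold of dimension $d_0\ge1$, with or without boundary. Its reach is at least $\rho>0$: each $\theta$ at distance less than $\rho$ from $M$ has a unique nearest point $\pi(\theta)\in M$.
- **(M2)** $\min\{1,c_1s^{d_0}\}\le\mu(B(z,s))\le c_2s^{d_0}$ for all $z\in M$ and $0<s\le r_0$.

**Theorem 4.1.** *Assume (M1) and (M2). There are constants $\alpha,c'>0$, depending only on $d,\sigma,M,\rho,c_1,c_2,r_0$, with the following property. Let $\eta$ be $(L,\beta)$ smooth, let $k\ge c'\ln(m/\delta)$ and $t=\lceil\alpha k\rceil$, and suppose that $R:=(2k/(c_1m))^{1/d_0}\le r_0$. Then*

$$\Pr(g(x)\ne y)-L^*\le2\left(\sqrt{\frac{2m}{\alpha kn}}+4L\left(\frac{2k}{c_1m}\right)^{\frac\beta{d_0}}\right)\tag{3}$$

*holds in each of the following senses.*

*(a) With the error probability conditional on $\Theta$, it holds with probability at least $1-\delta$, for every $n$.*

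*(b) With the error probability conditional on $(\Theta,D_n')$, it holds with probability at least $1-2\delta$, provided $n\ge12(m/k)\ln(m/\delta)$.*

**Corollary 4.2.** *Under these hypotheses, the choice $m=\lceil kn^{d_0/(2\beta+d_0)}\rceil$ makes the bound $O(n^{-\beta/(2\beta+d_0)})$.*

*Remark 4.3.* Inequality (3) is the conclusion of Theorem 4.2 of [S]. That statement leaves $t$ and the conditioning implicit, so we cover both readings. It rests on Lemma B.5 of [S], which assumes $R<\min\{\rho,r_0\}$ and $n\ge c_0(m/k)(\log n+\log(m/\delta))$. Its constants, like ours, depend on the manifold assumption as well as on $d$.

Our condition $R\le r_0$ can always be made vacuous. Since $M$ has diameter at most 2, (M2) holds for all $s>0$ with the constants $c_1\min\{1,r_0/2\}^{d_0}$ and $\max\{c_2,r_0^{-d_0}\}$.

## 5 Conclusions, limitations and future work

The winners-take-all rate follows from a binomial identity, a triangle inequality and a moment of a uniform order statistic. The manifold rate uses the same binomial identity, together with Chernoff bounds and the basic inequality for sets of positive reach.

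The averaging argument controls the risk but gives no approximation bound in the supremum norm. We have not revisited the lower bound in Theorem 3.15 of [S]. As in [S], the constants for Algorithm 2 depend on the ambient dimension, and it would be useful to remove that dependence.

## A Proofs from Section 3

### A.1 Proof of Lemma 3.2

Fix $j$, put $p=\mu(C_j)$, and let $N\sim\mathrm{Bin}(n,p)$ count the training points in $C_j$. Condition on which points fall in $C_j$, but not on their positions. Their labels are then independent Bernoulli variables with mean $\eta(C_j)$.

The conditional mean of $(\hat\eta_j-\eta(C_j))^2$ is therefore at most $1/(4N)$ if $N\ge1$, and at most 1 if $N=0$. In both cases it is at most $1/(N+1)$, so

$$p\,\mathbb E(\hat\eta_j-\eta(C_j))^2\le\sum_{i=0}^n\binom ni\frac{p^{i+1}(1-p)^{n-i}}{i+1}=\frac{1-(1-p)^{n+1}}{n+1}\le\frac1n.$$

By convexity, and because $j\in A(x)$ implies $x\in C_j$,

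$$\mathbb E\int_G(\hat\eta-\bar\eta)^2d\mu\le\frac1t\sum_{j=1}^m\mu(C_j)\,\mathbb E(\hat\eta_j-\eta(C_j))^2\le\frac m{tn}.$$

Hence $\mathbb E\int_G|\hat\eta-\bar\eta|\,d\mu\le\sqrt{m/(tn)}$.

Given $x$ and $D_n$, the excess error equals $|2\eta(x)-1|$ if $g(x)$ differs from the Bayes prediction, and 0 otherwise. It is thus at most $\min\{1,2|\hat\eta(x)-\eta(x)|\}$. Integrate the first bound over $G^c$ and the second over $G$, and apply the triangle inequality. ∎

### A.2 Proof of Lemma 3.3

Each point lies in exactly $k$ regions, so

$$\|\bar f\|_1\le\frac1k\sum_j\mu(C_j)|f(C_j)|\le\frac1k\sum_j\int_{C_j}|f|\,d\mu=\|f\|_1.$$

Now let $f$ be $(L,\beta)$ smooth. If $x,x'\in C_j$, then

$$\|x-x'\|\le\|x-\theta_j\|+\|x'-\theta_j\|\le r_k(x)+r_k(x'),$$

so $|f(x)-f(x')|\le h(x)+h(x')$ with $h=Lr_k^\beta$. Average over $x'\in C_j$ and then over the $k$ regions containing $x$. This gives $|f-\bar f|\le h+\bar h$. By the first part, $\|f-\bar f\|_1\le2\|h\|_1$. ∎

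### A.3 Proof of Lemma 3.4

Fix $x$ and put $a=(d-1)/2\ge1$. For uniform $\theta$, the variable $x\cdot\theta$ has density proportional to $(1-u^2)^{a-1}$. Hence $\|x-\theta\|^2/4=(1-x\cdot\theta)/2$ has density $c\,u^{a-1}(1-u)^{a-1}$ on $[0,1]$, where $c$ is the normalizing constant. After rescaling the variable of integration, its distribution function satisfies

$$F(s)=s^a\int_0^1c\,u^{a-1}(1-su)^{a-1}du\ge s^a\qquad(0\le s\le1).$$

Therefore $(r_k(x)/2)^{d-1}\le U(x):=F(r_k(x)^2/4)$.

Since $F$ is continuous, $U(x)$ is the $k$-th smallest of $m$ independent uniform variables, and so has law $\mathrm{Beta}(k,m+1-k)$. Put $p=\lceil\ln(1/\delta)\rceil$ and $\lambda=(k+\ln(1/\delta))/m$. By Jensen's inequality and Fubini's theorem,

$$\mathbb E\left(\int U\,d\mu\right)^p\le\int\mathbb E\,U^p\,d\mu=\prod_{i=0}^{p-1}\frac{k+i}{m+1+i}\le\lambda^p.$$

Markov's inequality gives $\Pr(\int U\,d\mu>e\lambda)\le e^{-p}\le\delta$. ∎

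### A.4 Proof of Theorem 3.5

On the event of Lemma 3.4, Lemma 3.3 and Jensen's inequality give

$$\|\bar\eta-\eta\|_1\le2L\int r_k^\beta\,d\mu\le2^{1+\beta}L\,(e\lambda)^{\frac\beta{d-1}}\le4\sqrt e\,L\,\lambda^{\frac\beta{d-1}}.$$

Since $4\sqrt e<8$, Lemma 3.2 with $t=k$ and $G=\mathcal X$ completes the proof. ∎

### A.5 Proof of Theorem 3.1

Fix $\varepsilon>0$. Lipschitz functions are dense in $L_1(\mu)$, so for some $L$ there is an $(L,1)$ smooth $f$ with $\|\eta-f\|_1\le\varepsilon$. Apply Lemma 3.3 to $\eta-f$ and to $f$, insert the result in Lemma 3.2, and average over $\Theta$:

$$\Pr(g(x)\ne y)-L^*\le2\sqrt{\frac m{kn}}+4\varepsilon+4L\,\mathbb E\,r_k(x).$$

For $s>0$, a cap of radius $s$ has uniform measure $p_s>0$, whatever its center. Since $k/m\to0$, which forces $m\to\infty$, the law of large numbers gives

$$\Pr(r_k(x)>s)=\Pr(\mathrm{Bin}(m,p_s)<k)\to0.$$

As $r_k\le2$, it follows that $\mathbb E\,r_k(x)\to0$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

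## B Proofs from Section 4

### B.1 Preliminaries

Write $q=k/m$. A *constant* is a quantity depending only on the data listed in Theorem 4.1. We use the Chernoff bounds for a binomial variable $N$: if $\mathbb EN\ge2\lambda$ then $\Pr(N<\lambda)\le e^{-\lambda/4}$, and if $\mathbb EN\le\lambda/2$ then $\Pr(N\ge\lambda)\le e^{-\lambda/6}$.

**Activation.** The threshold $\tau_n(\theta)$ is the $\lceil nq\rceil$-th largest value of $\theta\cdot w$ over the inputs $w$ of $D_n'$. All inputs are unit vectors, so

$$x\in C(\theta)\iff\mu'\{w:\|w-\theta\|<\|x-\theta\|\}<q.\tag{4}$$

**Reach.** Let $T_z$ be the tangent space at $z\in M$. We use two basic properties of reach [Federer, 1959, Theorems 4.8 and 4.18]. The map $\pi$ is continuous. Also, if $v\perp T_z$, or if $\|v\|<\rho$ and $\pi(z+v)=z$, then

$$2v\cdot(w-z)\le\frac{\|v\|}\rho\|w-z\|^2\qquad\text{for all }w\in M.\tag{5}$$

Inequality (5) says that the open ball of radius $\rho$ centered at $z+\rho v/\|v\|$ misses $M$.

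Suppose that $\theta=z+u+v$, with $v\perp T_z$ and $\|v\|\le\rho/2$. Expanding the square and applying (5) to $\pm v$ gives, for $w\in M$ and $s=\|w-z\|$,

$$\tfrac12s^2-2\|u\|s\le\|w-\theta\|^2-\|z-\theta\|^2\le\tfrac32s^2+2\|u\|s.\tag{6}$$

**Scales.** For small $s$, the compact $(d_0-1)$-manifold $\partial M$ is covered by $O(s^{1-d_0})$ balls of radius $s$ centered on it. Applying (M2) to the doubled balls gives a constant $\kappa$ such that $\mu\{x:\operatorname{dist}(x,\partial M)\le s\}\le\kappa s$ for all $s>0$. If there is no boundary, take $\kappa=0$.

Fix a constant $0<\varepsilon\le\min\{1,\rho/2\}$ with $\varepsilon\kappa\le1/75$, and put

$$r=\min\left\{\frac\varepsilon4,\frac{(2c_2)^{-1/d_0}}8\right\}q^{1/d_0}.$$

Then $r\le\varepsilon/4$, and $r\le R/8$ because $c_1\le c_2$. By (M2), each $z\in M$ satisfies

$$\mu(B(z,6r))\le q/2,\qquad\mu(B(z,R))\ge\min\{1,2q\}.\tag{7}$$

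**A net.** Let $Z\subset M$ be a maximal set with pairwise distances greater than $r$. Every point of $M$ is within $r$ of $Z$. The balls $B(z,r/2)$ with $z\in Z$ are disjoint, so (M2) gives $|Z|\le K/q$ for a constant $K$.

Call $z\in Z$ *regular* if $\mu'(B(z,6r))<q\le\mu'(B(z,R))$. By (7) and the Chernoff bounds,

$$\Pr(z\text{ is irregular})\le2e^{-nq/6}.\tag{8}$$

Call $x\in M$ *clear* if $B(x,3R)$ contains no boundary point and no irregular net point.

Finally, attach to each $z\in Z$ the cylinder

$$Q_z=\{z+u+v:\ u\in T_z,\ \|u\|\le r,\ v\perp T_z,\ \|v\|\le\varepsilon/2\}.$$

Its volume is a constant times $r^{d_0}$. It lies in $B(0,2)$, where the Gaussian density is bounded below. Hence $\nu(Q_z)\ge2bq$ for a constant $b>0$.

### B.2 Lemma B.1 and its proof

**Lemma B.1.** *Let $x\in M$.*

*(i) If $x$ is within $r$ of a regular $z$ and $\theta\in Q_z$, then $\|x-\theta\|\le\varepsilon$ and $x\in C(\theta)$.*

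*(ii) If $\operatorname{dist}(\theta,M)\le\varepsilon$ and $p=\pi(\theta)$ is within $r$ of a regular net point, then every $x'\in C(\theta)$ satisfies*

$$\|x'-p\|^2\le3.8R^2+5\varepsilon R\,\mathbb I[p\in\partial M].$$

*(iii) If $x$ is clear, $\|x-\theta\|\le\varepsilon$ and $x\in C(\theta)$, then $\operatorname{diam}(C(\theta))^2\le15.2R^2$.*

*Proof.* (i) We have $\|x-\theta\|\le2r+\varepsilon/2\le\varepsilon$. Let $w\in M$ be strictly nearer to $\theta$ than $x$ is, and put $s=\|w-z\|$. Applying (6) to $w$ and to $x$ gives $\frac12s^2-2rs<\frac72r^2$, so $s<6r$. Since $z$ is regular, (4) gives $x\in C(\theta)$.

(ii) The ball $B(p,9R/8)$ contains the ball of radius $R$ about a regular net point, so its $\mu'$-mass is at least $q$. By (4), it contains a point $w\in M$ with $\|w-\theta\|\ge\|x'-\theta\|$. Applying (5) with $z=p$ and $v=\theta-p$, we obtain

$$\tfrac12\|x'-p\|^2\le\|x'-\theta\|^2-\|p-\theta\|^2\le\|w-\theta\|^2-\|p-\theta\|^2.$$

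If $p\notin\partial M$, then $\theta-p\perp T_p$, and (6) bounds the right side by $\frac32(9R/8)^2\le1.9R^2$. For any $p$, expanding the square bounds it by $(9R/8)^2+2\varepsilon(9R/8)\le1.9R^2+2.5\varepsilon R$.

(iii) Put $\theta(s)=x+s(\theta-x)$ for $0\le s\le1$. The open balls centered at $\theta(s)$ with radius $\|x-\theta(s)\|$ increase with $s$. By (4), $x\in C(\theta(s))$ for every $s$.

Since $x$ is clear, each point of $M\cap B(x,2R)$ is interior and within $r$ of a regular net point. By (ii), the continuous function $s\mapsto\|x-\pi(\theta(s))\|^2$ therefore never equals $4R^2$. It vanishes at $s=0$, so $\pi(\theta)\in B(x,2R)$. Now (ii) places $C(\theta)$ in a ball of squared radius $3.8R^2$. ∎

### B.3 Proof of Theorem 4.1

Let $\alpha\le b$ be a constant, to be fixed at the end, and put $c'=\max\{2K,4/\alpha\}$. Then $k\ge c'\ln2\ge K$, so $|Z|\le m$.

Each cylinder contains at least $2\alpha k$ rows in expectation. It contains fewer than $t=\lceil\alpha k\rceil$ rows with probability at most $e^{-\alpha k/4}\le\delta/m$. Thus, with probability at least $1-\delta$, every cylinder contains at least $t$ rows. This event does not involve $D_n'$. Fix a $\Theta$ for which it occurs.

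**The risk given $D_n'$.** Let $G=M$ if all net points are regular, and let $G$ be the set of clear points otherwise. Let $W$ be the set of points of $M$ within $3R$ of $\partial M$, so that $\mu(W)\le3\kappa R$.

Each $x\in G$ is within $r$ of a regular net point. By Lemma B.1(i), it activates at least $t$ rows within distance $\varepsilon$. Since $A_t(x)$ selects the nearest activated rows, it has size $t$, and $\|x-\theta_j\|\le\varepsilon$ for every $j\in A_t(x)$. For these $j$,

$$\operatorname{diam}(C_j)^2\le\Delta(x)^2:=15.2R^2+20\varepsilon R\,\mathbb I[x\in W].$$

Indeed, if $x\notin W$, then $x$ is clear and (iii) applies. If $x\in W$, then all net points are regular and (ii) applies.

It follows that $|\bar\eta-\eta|\le L\Delta^\beta$ almost everywhere on $G$. Moreover, $\int\Delta^2d\mu\le(15.2+60\varepsilon\kappa)R^2\le16R^2$, so Jensen's inequality gives $\int\Delta^\beta d\mu\le4R^\beta$. By Lemma 3.2, the excess risk given $(\Theta,D_n')$ is at most

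$$2\left(\frac1{\sqrt{\alpha nq}}+4LR^\beta\right)+\mu(G^c).\tag{9}$$

**Part (b).** Here $nq\ge12\ln(m/\delta)\ge6\ln(2m/\delta)$. By (8) and a union bound, $G=M$ with probability at least $1-\delta$ over $D_n'$. In that case (9) implies (3).

**Part (a).** We average (9) over $D_n'$. If $x\notin G$, then either $B(x,3R)$ contains an irregular net point, or $x\in W$ and some net point is irregular. Comparing Euclidean volumes shows that $B(x,3R)$ contains at most $(8R/r)^d$ net points. Using (8) and $\min\{1,s\}\le s^{1/d_0}$, we obtain

$$\mathbb E\,\mu(G^c)\le2\left(\frac{8R}r\right)^de^{-nq/6}+3\kappa R\left(\frac{2Ke^{-nq/6}}q\right)^{1/d_0}\le\frac{K'}{\sqrt{nq}}.$$

Here $K'$ is a constant independent of $\alpha$, because $R/r$ and $R/q^{1/d_0}$ are constants. Choose $\alpha=\min\{b,(2K')^{-2}\}$. The average of (9) is then at most

$$\frac{5}{2\sqrt{\alpha nq}}+8LR^\beta,$$

which implies (3), since $5/2<2\sqrt2$. ∎
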